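# Limits of Shared-Noise Finite Abstractions for Networks with Dissipative Transition Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dissipativity-based construction of finite Markov decision processes by Lavaei, Soudjani and Zamani drives a network and its abstraction with the same noise. Its hypothesis depends on how the noise is represented, although the resulting finite model does not. This paper studies how far the method can be extended by choosing the best representation for each subsystem. We consider $N$ subsystems with compact state sets and independent noises, each influencing at most $D$ transition kernels. The kernels contract the quadratic Wasserstein distance by a factor $\lambda<1$. In the first part, we show that a fixed grid gives a size-independent error per subsystem under a state-dependent coupling. Shared noise also suffices if the subsystems are scalar, or planar with $\lambda\le c/(\sqrt D\log D)$. In the second part, for every $D\ge2$ and $\lambda\in(1/\sqrt D,1)$, we construct networks of planar subsystems for which shared noise fails under every representation. Any finite abstraction driven by the noise, compositional or not, needs $\exp(\Omega(N^2))$ states to keep the long-run error per subsystem below a constant. This order is attained, whereas a state-dependent coupling needs only $\exp(O(N))$ states.

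## 1. Introduction

Large networks of stochastic systems cannot be discretized as a whole, so their finite abstractions are built one subsystem at a time. Such a construction scales well if a fixed grid in each subsystem gives a fixed error per subsystem, however many subsystems there are.

For discrete-time models, finite approximations go back to [APLS08], and a compositional version appears in [SAM15]. Lavaei, Soudjani and Zamani [LSZ18] write the finite Markov decision process (MDP) as a quantized copy of the dynamics, driven by the same noise as the original system. They bound the error using an incremental dissipation inequality for each subsystem and a matrix inequality for the interconnection. The latter can hold regardless of the number of subsystems or neighbors.

A transition kernel can be written as a function of noise in many ways, and the dissipation inequality depends on this choice. It is therefore natural to impose dissipativity on the kernels alone and then search for a good representation. Lifting-based relations [HSA17, LSZ19] instead allow general couplings, and improve the bounds in examples. We know of no earlier result showing that such couplings yield smaller abstractions than every representation with shared noise. The size lower bounds of [DG25] concern deterministic systems.

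The closest mathematical results concern simultaneous couplings. Li and Anantharam [LA19] show that all distributions on the plane can be coupled at once, with bounded loss for the cost $\|x-x'\|^q$, exactly when $q<1$. This is a one-step statement, and does not exclude contraction in another sense or the existence of small abstractions. Bérard [Ber22] gives an ergodic probabilistic cellular automaton with no successful coupling by independent local random maps. Damage spreading under all implementations of a model is discussed in [HWD97]. Our example uses two known ideas: the square root has no continuous branch around the origin, and fan-out can amplify rare jumps, as in the neural networks of [vVS96].

Our main result (Theorem 5.3) concerns networks of planar subsystems whose kernels satisfy the conditions of [LSZ18] once the shared noise is replaced by an optimal coupling. With that coupling, the standard grid MDP tracks the network forever with a constant number of states per subsystem. With shared noise, under any representation of the individual subsystems, exponentially many states per subsystem are needed in the long run. The bound applies to the actual tracking error, so no other choice of storage function avoids it.

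Together with a positive result based on [LA19], this locates the critical gain for shared noise at $1/\sqrt D$, up to a factor $O(\log D)$, for planar subsystems of degree $D$. For scalar subsystems, or with general couplings, every gain below one suffices. The lower bound is asymptotic in $N$, and its constants are very large.

## 2. Discrete-Time Stochastic Control Systems

### 2.1. Notation

We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathbb D(r)$ for the closed disc of radius $r$ about the origin. Norms are Euclidean. The distance $\mathcal W_2(P,P')$ is the least value of $(\mathbb E\|x-x'\|^2)^{1/2}$ over couplings of $x\sim P$ and $x'\sim P'$. All maps and kernels are measurable.

### 2.2. Interconnected Systems

A network consists of $N$ subsystems with compact state sets $X_i\subset\mathbb R^d$, finite external input sets, and kernels $T_i(\cdot\mid x_i,\nu_i,w_i)$. Outputs equal states, and the internal inputs are $w=Mx$. Transitions are conditionally independent. We abbreviate $T_i[x,\nu]:=T_i(\cdot\mid x_i,\nu_i,(Mx)_i)$.

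**Definition 2.1.** The network has *degree at most* $D$ if each $x_j$ enters at most $D$ of the kernels $T_i[x,\nu]$. It has *gain at most* $\lambda$ if, for all $x,x',\nu$,
$$\sum_{i=1}^N\mathcal W_2\big(T_i[x,\nu],T_i[x',\nu]\big)^2\le\lambda^2\|x-x'\|^2. \tag{2.1}$$

**Remark 2.2.** Suppose that [LSZ18, Assumption 1] holds with positive definite quadratic storage functions and linear decay rates, and that the matrix inequality of [LSZ18, Theorem 4.2] holds. Close the passivating feedbacks and sum the dissipation inequalities. After a linear change of coordinates in each subsystem, this gives (2.1) with $\lambda<1$. Thus (2.1) is a form of those hypotheses that refers only to the kernels.

### 2.3. Representations and Finite Abstractions

**Definition 2.3.** A *representation* of the network is a recursion
$$x_i(k+1)=f_i(x_i(k),\nu_i(k),w_i(k),\varsigma_i(k))$$
in which $f_i(x_i,\nu_i,w_i,\varsigma_i(k))$ has law $T_i(\cdot\mid x_i,\nu_i,w_i)$. The noises are independent over $i$ and $k$, and identically distributed over $k$. No continuity of $f_i$ is required.

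**Definition 2.4.** Given a representation, a *shared-noise abstraction* is a system on a finite set $\hat X$ of the form
$$\hat x(k+1)=\hat f(\hat x(k),\nu(k),\varsigma(k),\hat\varsigma(k)),\qquad \hat y(k)=\hat h(\hat x(k)).$$
Here $\varsigma(k)$ collects the noises of all subsystems, and $\hat\varsigma$ is an optional independent i.i.d. sequence. No product structure is required. Initial states are deterministic.

The abstraction of [LSZ18] is a special case. Choose maps $\Pi_i:X_i\to X_i$ with finite range and $\|\Pi_i(x_i)-x_i\|\le\delta$, and set
$$\hat x_i(k+1)=\Pi_i\big(f_i(\hat x_i(k),\nu_i(k),(M\hat x(k))_i,\varsigma_i(k))\big),\qquad \hat x_i(0)=\Pi_i(x_i(0)). \tag{2.2}$$
Its transition probabilities depend only on the kernels. We call the MDP with these probabilities the *grid MDP*.

## 3. Size-Independent Error Bounds

In this section, $\nu$ is generated by any policy of the grid MDP and applied to both systems. We first record what a general coupling gives. The argument is standard and in the spirit of [HSA17, LSZ19].

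**Theorem 3.1.** *A network of gain at most $\lambda<1$ can be coupled with its grid MDP so that*
$$\mathbb E\|x(k)-\hat x(k)\|^2\le \frac{N\delta^2}{(1-\lambda)^2}\qquad\text{for all }k.$$

*Proof.* Independently for each $i$, draw $(x_i^+,\tilde x_i^+)$ from an optimal coupling of $T_i[x,\nu]$ and $T_i[\hat x,\nu]$. These couplings can be chosen measurably [Vil09, Corollary 5.22]. Put $\hat x_i^+=\Pi_i(\tilde x_i^+)$. By (2.1) and Minkowski's inequality, the root-mean-square error satisfies $\epsilon_{k+1}\le\lambda\epsilon_k+\delta\sqrt N$, with $\epsilon_0\le\delta\sqrt N$. The bound follows by induction. ∎

This coupling is local and causal: subsystem $i$ can sample $\hat x_i^+$ after observing $x_i^+$. The next theorem gives two cases in which shared noise also suffices.

**Theorem 3.2.** *Consider a network of degree at most $D$, where $D\ge2$, and gain at most $\lambda<1$.*

*(a) If $d=1$, then (2.2) satisfies the bound of Theorem 3.1 for some representation.*

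*(b) If $\lambda\le10^{-4}/(\sqrt{dD}\,\ln(4D))$ and all $X_i$ have diameter at most $R$, then for some representation (2.2) satisfies*
$$\mathbb E\|x(k)-\hat x(k)\|^2\le2NR^{2-q}\delta^q\quad\text{for all }k,\qquad q:=1-1/\ln(4D).$$

*Proof.* For (a), apply the quantile function of $T_i$ to a uniform noise. On the line, this coupling is optimal for every pair of laws, so the preceding proof applies.

For (b), we use [LA19, Theorem 6]. For $0<q<1$, it provides random variables $Z_P\sim P$ on one probability space, indexed by the laws on $\mathbb R^d$, with
$$\mathbb E\|Z_P-Z_{P'}\|^q\le\frac{10.55\,d^{q/2}}{1-q}\inf_{x\sim P,\,x'\sim P'}\mathbb E\|x-x'\|^q.$$
The infimum is at most $\mathcal W_2(P,P')^q$. On the separable space of laws on $X_i$, the field $Z_P$ is therefore continuous in probability, and has a jointly measurable version. Use an independent copy of this field as the noise of each subsystem at each time.

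If $x$ and $x'$ differ only in subsystem $j$, then (2.1) and Hölder's inequality give
$$\sum_i\mathcal W_2(T_i[x,\nu],T_i[x',\nu])^q\le D^{1-q/2}\lambda^q\|x_j-x_j'\|^q.$$
Since $\mathcal W_2^q$ is a metric, we may change the subsystems one at a time. Hence $a_k:=\mathbb E\sum_i\|x_i(k)-\hat x_i(k)\|^q$ satisfies
$$a_{k+1}\le10.55\,A\,D^{1/A}\big(\lambda\sqrt{dD}\big)^q a_k+N\delta^q,\qquad A:=\ln(4D).$$
We have $q\ge1/2$, $D^{1/A}\le e$ and $A^{1/A}\le e^{1/e}$. The coefficient of $a_k$ is thus at most $10.55\,e^{1+1/e}/100<1/2$. It follows that $a_k\le2N\delta^q$, which implies the claim. ∎

## 4. Construction of the Networks

In this section, we construct networks in which every representation amplifies differences between trajectories. They have no external inputs. Fix an integer $D\ge2$ and $\lambda\in(D^{-1/2},1)$. From now on, unspecified constants depend only on $D$ and $\lambda$.

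### 4.1. Subsystems and Interconnection

For an integer $L\ge1$, put
$$B:=D^L,\quad b:=\lfloor B/2\rfloor,\quad K:=(\lambda\sqrt D)^L,\quad \gamma:=\frac\lambda{20},\quad t:=\frac{\gamma K}{B},\quad \eta:=\frac{\gamma t}2.$$
Then $K\ge1$, $tK=\gamma\lambda^{2L}\le1$ and $\eta\le1/800$. Moreover, $b\eta\ge\gamma^2K/6$. Since $\lambda\sqrt D>1$, we can fix $L$ so that
$$b\eta\ge3\cdot10^7. \tag{4.1}$$

For every large $n$, there is a $2b$-regular multigraph $G$ on $n$ vertices whose second adjacency eigenvalue is at most $3\sqrt{2b}$ [Fri08]. Twice the number of edges inside a vertex set $U$ is then at most $2b|U|^2/n+3\sqrt{2b}\,|U|$. Since $b\ge10^6$, we obtain
$$|U|\le n/320\quad\Longrightarrow\quad U\text{ contains at most }b|U|/160\text{ edges}. \tag{4.2}$$

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near zero, equals one on $[1,\infty)$, and has $|\chi'|\le2$. Using the principal argument, set
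$$\Phi(w):=\chi(|w|)\,e^{\mathrm i\arg(w)/2}.$$
Define a law $P_w$ on $\mathbb D(2\gamma)$ as follows. With probability $\eta$, draw a uniform point. Otherwise, draw $\gamma(\pm\Phi(w)+\xi)$, where the sign is fair and $\xi$ is independent with a fixed smooth even density supported in $\mathbb D(1/4)$. The law $P_w$ has mean zero. Its density on the disc is bounded, positive and jointly smooth, because the fair sign removes the discontinuity of $\Phi$.

We also use three $1$-Lipschitz maps from $\mathbb D(K)$ to $\mathbb D(1)$:
$$\Theta_1(r)=e^{\mathrm i\operatorname{Re}r},\qquad \Theta_2(r)=e^{\mathrm i\operatorname{Im}r},\qquad \Theta_3(r)=r/K.$$

Each of the $bn$ edges $j$ of $G$ carries a signal $r_j\in\mathbb D(K)$, defined below. Each half-edge $a$, belonging to the edge $j(a)$, carries four subsystems.

- A *selector* $\sigma_a$ is redrawn uniformly at each step from twelve points of the plane with mutual distances at least $2$. These points label the maps $\zeta\Theta_i$, with $\zeta\in\{\pm1,\pm\mathrm i\}$ and $i\in\{1,2,3\}$.
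- A *dither* $z_a$ is redrawn uniformly from $\mathbb D(5)$ at each step.
- A *switch* $s_a\in\mathbb D(\gamma)$ obeys $s_a(k+1)=\gamma\zeta\Theta_i(r_{j(a)}(k))$, where $\sigma_a(k)$ labels $\zeta\Theta_i$.
- A *splitter* $u_a\in\mathbb D(2\gamma)$ obeys $u_a(k+1)\sim P_{s_a(k)+z_a(k)}$.

Selectors and dithers have no inputs, and we call them *sources*.

Each vertex $v$ carries $L$ layers of $B$ *relays*. Let $r_{v,0}\in\mathbb C^B$ list the $2b$ splitter states at $v$, padded with a zero if $B$ is odd. Layer $l$ has states in $\mathbb D((\lambda\sqrt D)^l)$ and obeys
$$r_{v,l}(k+1)=\lambda H_l\,r_{v,l-1}(k).$$
Here $H_l$ acts as the unitary $D\times D$ Fourier matrix on the $l$th factor of $\mathbb C^B=(\mathbb C^D)^{\otimes L}$. All entries of $H_L\cdots H_1$ have modulus $B^{-1/2}$.

Finally, match the first $b$ relays in the last layers of all vertices bijectively with the edges, in any way. The signal $r_j$ is the state of the relay matched with $j$. The vertex containing that relay is said to *own* $j$; it need not be an endpoint of $j$.

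Call this network $\Sigma_n$. It has $N=(8b+LB)n$ planar subsystems, and their state sets do not depend on $n$.

**Proposition 4.1.** *The network $\Sigma_n$ has degree at most $D$ and gain at most $\lambda$. It can be coupled with its grid MDP so that, almost surely,*
$$\sup_{k\ge0}\|x(k)-\hat x(k)\|\le\delta\sqrt N/(1-\lambda).$$

*Proof.* Each column of $H_l$ has $D$ nonzero entries, and each $r_j$ feeds two switches. This gives the degree bound.

Take as internal inputs the entries of $H_lr_{v,l-1}$ for the relays, $(r_{j(a)},\sigma_a)/2$ for a switch, and $(s_a+z_a)/2$ for a splitter. Then $\|M\|\le1$.

Any two transitions of a subsystem can be coupled so that their distance is at most $\lambda$ times the distance between their internal inputs. This is clear for sources and relays. For a switch, $|s^+-s'^+|\le\gamma(|r-r'|+|\sigma-\sigma'|)$. For a splitter, the local branches of $\Phi$ are $2$-Lipschitz, so continuation along a segment gives
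$$\min_\pm|\Phi(w)\pm\Phi(w')|\le2|w-w'|.$$
Align the two signs accordingly and share the remaining randomness. Since $4\gamma\le\lambda$, the assertion holds in every case. It gives (2.1), and the recursion in the proof of Theorem 3.1 now holds pathwise. ∎

**Remark 4.2.** Under shared noise, the sign chosen by a splitter cannot depend on the other trajectory. A single disagreement of signs changes $b$ signals by about $t$. Each of these causes a new disagreement with probability of order $\eta$, which explains (4.1). The next subsection proves a version of this amplification for all representations, including those with no jumps.

### 4.2. Amplification under Every Representation

We first show that a splitter cannot be insensitive to small shifts in all four directions.

**Lemma 4.3.** *Let $F,F'$ be jointly measurable random functions on $\mathbb D(5)$, with $F(w)\sim P_w$ for each $w$. For $|h|\le1/10$, define*
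$$I(h):=\int_{\mathbb D(4)}\mathbb E|F(w+h)-F'(w)|^2\,dw.$$
*Then*
$$\sum_{\zeta\in\{\pm1,\pm\mathrm i\}}I(\zeta h)\ge\frac{\pi\gamma^2}{600}\min\Big\{|h|,\frac{|h|^2}\eta\Big\}.$$

*Proof.* Assume $\rho:=|h|>0$, and put $n_0:=\lceil2/\rho\rceil$. For $p\in\mathbb D(1)$, consider the square with center $p$, half-side $n_0\rho\in[2,2.1]$, and sides parallel to $h$ and $\mathrm ih$. Its boundary surrounds the origin and lies in $1\le|w|\le4$. Traverse it in $4n_0$ steps of the form $2\zeta h$, through points $p_l$ indexed periodically.

Continue a branch of $\Phi$ along this path, and let $\varphi_l$ be its value at $p_l$. Then
$$|\varphi_l|=1,\qquad|\varphi_{l+1}-\varphi_l|\le\rho,\qquad\varphi_{l+4n_0}=-\varphi_l.$$
Call $l$ *regular* if $F(p_l)/\gamma$ is within $1/4$ of $\varphi_l$ or of $-\varphi_l$, and give it the corresponding sign. Each index is irregular with probability at most $\eta$. With probability at least $1/2$, a period therefore contains at most $8n_0\eta$ irregular indices.

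On this event, regular indices exist, and their signs reverse after one period. Hence there are consecutive regular indices $l<l'$ with opposite signs and $l'-l\le1+8n_0\eta$. Since $(l'-l)\rho\le1/2$,
$$|F(p_l)-F(p_{l'})|\ge\gamma\big(|\varphi_l+\varphi_{l'}|-\tfrac12\big)\ge\gamma.$$
The Cauchy–Schwarz inequality, applied to the steps between $l$ and $l'$, yields
$$\mathbb E\sum_{l=1}^{4n_0}|F(p_l)-F(p_{l-1})|^2\ge\frac{\gamma^2}{2(1+8n_0\eta)}. \tag{4.3}$$

A step with midpoint $w$ satisfies
$$|F(w+\zeta h)-F(w-\zeta h)|^2\le2|F(w+\zeta h)-F'(w)|^2+2|F(w-\zeta h)-F'(w)|^2.$$
The integral of the left side of (4.3) over $p\in\mathbb D(1)$ is thus at most $4n_0\sum_\zeta I(\zeta h)$. Using $n_0\le3/\rho$, we obtain
$$\sum_\zeta I(\zeta h)\ge\frac{\pi\gamma^2\rho^2}{24(\rho+24\eta)},$$
which proves the lemma. ∎

For a network state $x$, let $tY_j(x)$ be the value that $r_j$ takes $L$ steps later. If $v$ owns $j$, then
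$$Y_j(x)=\frac1\gamma\sum_{a\text{ at }v}\omega_{ja}u_a,\qquad|\omega_{ja}|=1. \tag{4.4}$$
We measure the discrepancy between two states by
$$\Lambda(x,x'):=\frac1b\sum_jg\big(Y_j(x)-Y_j(x')\big),\qquad g(y):=\frac{|y|^2}{1+|y|^2}.$$
Since the $H_l$ are unitary and $B\le3b$,
$$\Lambda(x,x')\le3\gamma^{-2}\|x-x'\|^2. \tag{4.5}$$
A signal returns to the splitters after $\ell:=L+2$ steps. We call this a *round*, and put $\beta:=1/25600$.

**Lemma 4.4.** *Under any representation of $\Sigma_n$, run two trajectories with the same noise from states $x,x'$ whose sources agree. Then*
$$\mathbb E\,e^{-\Lambda(x(\ell),x'(\ell))}\le e^{-2\min\{\Lambda(x,x'),\,\beta n\}}.$$

*Proof.* Write $y_j:=Y_j(x)-Y_j(x')$ and $\Lambda:=\Lambda(x,x')$. The sources of the two trajectories agree at all times. Under any representation, each source is an i.i.d. sequence from time one on, independent of the other sources and of the splitter noises.

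Condition on the selectors up to time $L-1$, and on the dithers and splitter noises up to time $L$. This fixes the splitter states at time $L+1$ in both trajectories. The variables $\sigma_a(L)$, $z_a(L+1)$ and the splitter noises at time $L+1$ remain independent with their original laws. All expectations below are conditional. The variables
$$\Delta_a:=\big(u_a(\ell)-u_a'(\ell)\big)/\gamma$$
are independent, have mean zero, and satisfy $|\Delta_a|\le4$.

We first bound their variances. Fix $a$, put $j=j(a)$, and let $r,r'$ be the two values of $r_j(L)$, so that $r-r'=ty_j$. If $|r-r'|\le1$, then $\Theta_1$ or $\Theta_2$ separates $r$ and $r'$ by at least $|r-r'|/2$. Otherwise, $\Theta_3$ separates them by at least $1/K\ge t$. For some $i$, the number $h:=\gamma(\Theta_i(r)-\Theta_i(r'))$ therefore satisfies
$$\eta\min\{|y_j|,1\}\le|h|\le1/10.$$
For each $\zeta$, the selector chooses $\zeta\Theta_i$ with probability $1/12$, and then $s_a(L+1)-s_a'(L+1)=\zeta h$.

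Let $F,F'$ be the splitter updates at time $L+1$ in the two trajectories, viewed as random functions of $s_a+z_a$. They may differ, since a representation may use the splitter's own state. Given the selector, $s_a'(L+1)+z_a(L+1)$ has density $1/(25\pi)$ on $\mathbb D(4)$ and is independent of $(F,F')$. Lemma 4.3 and (4.1) give
$$\mathbb E|\Delta_a|^2\ge\frac{\eta\,g(y_{j(a)})}{12\cdot25\cdot600}\ge\frac{160}b\,g(y_{j(a)}). \tag{4.6}$$

Next, put $\tau_v:=\sum_{a\text{ at }v}\mathbb E|\Delta_a|^2$. If $v$ owns $j$, the new difference is $y_j^+=\sum_a\omega_{ja}\Delta_a$. Independence gives $\mathbb E|y_j^+|^2=\tau_v$ and $\mathbb E|y_j^+|^4\le3\tau_v^2+16\tau_v$. By the Cauchy–Schwarz inequality, $\tau_v^2\le\mathbb Eg(y_j^+)\cdot\mathbb E(|y_j^+|^2+|y_j^+|^4)$. Hence
$$\mathbb Eg(y_j^+)\ge\frac{\tau_v}{17+3\tau_v}\ge\frac{\min\{\tau_v,1\}}{20}.$$
Grouping edges by their owners expresses $\Lambda(x(\ell),x'(\ell))$ as a sum of $n$ independent variables in $[0,1]$. Since $e^{-s}\le1-s/2$ on this interval,
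$$\mathbb E\,e^{-\Lambda(x(\ell),x'(\ell))}\le\exp\Big(-\frac1{40}\sum_v\min\{\tau_v,1\}\Big).$$

It remains to show that the last sum is at least $80\min\{\Lambda,\beta n\}$. Let $U:=\{v:\tau_v\ge1\}$. We may assume $|U|<80\min\{\Lambda,\beta n\}$. By (4.2), $U$ contains at most $b\Lambda/2$ edges. Since $\sum_jg(y_j)=b\Lambda$ and $g\le1$, the edges with an endpoint outside $U$ contribute at least $b\Lambda/2$ to this total. Now (4.6) gives $\sum_{v\notin U}\tau_v\ge80\Lambda$, as required. The resulting bound does not depend on the conditioning. ∎

## 5. Size of Shared-Noise Abstractions

In this section, we apply Lemma 4.4 to two trajectories that an abstraction cannot distinguish. Fix a representation of $\Sigma_n$, a shared-noise abstraction, and initial states.

For $k\ge1$, let $\mathcal G_k$ be generated by $\hat x(k)$ and the source states at time $k$. Let $x'(k)$ be a conditionally independent copy of $x(k)$ given $\mathcal G_k$, and put $\Lambda_k:=\Lambda(x(k),x'(k))$.

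We may continue both copies with the same future noise, which we call *splitting at time* $k$. Let $\mathcal H_k$ be generated by $\mathcal G_k$ and all noises from time $k$ on. Given $\mathcal H_k$, the two continued trajectories are i.i.d., and the abstract trajectory from time $k$ on is fixed.

The first lemma shows that a small abstraction leaves some initial discrepancy.

**Lemma 5.1.** *There is a constant $C_0$ such that, for all $k\ge1$ and $\theta>0$,*
$$\mathbb P\{\Lambda_k\le\theta n\}\le|\hat X|\,(C_0\theta)^{bn}.$$

*Proof.* Given $x(k-1)$, the splitter states at time $k$ are independent, have bounded densities on a fixed disc, and are independent of the sources at time $k$.

At each vertex, the matrix $(\omega_{ja})$ has rank $b$. Indeed, after division by $\sqrt B$, it consists of $b$ orthonormal rows with at most one column removed, and that column has squared norm $b/B<1$. Given the sources at time $k$, the vector $Y(x(k))\in\mathbb C^{bn}$ therefore has a density bounded by $C^n$.

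By (4.4), $|Y_j(x)-Y_j(x')|\le8b$. Thus $\Lambda_k\le\theta n$ implies
$$\|Y(x(k))-Y(x'(k))\|^2\le65b^3\theta n.$$
A ball of radius $\rho$ in $\mathbb C^{bn}$ has volume at most $(\pi e\rho^2/(bn))^{bn}$. Given the sources, each ball $Q$ of squared radius $65b^3\theta n$ hence has probability at most $(C_0\theta)^{bn}$. Under the same conditioning, the conditional independence of the two copies bounds the probability in question by
$$\sum_{\hat x\in\hat X}\sup_Q\mathbb P\{\hat x(k)=\hat x,\ Y(x(k))\in Q\}\le|\hat X|(C_0\theta)^{bn}.\qquad∎$$

The second lemma shows that, in the long run, the discrepancy is either exponentially small or of order $n$.

**Lemma 5.2.** *If $\beta n\ge1$, then*
$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb P\{e^{-\beta n}\le\Lambda_k\le\beta n\}\le4e^{-\beta n}.$$

*Proof.* The function $1-g(y)=\int_0^\infty e^{-s}e^{-s|y|^2}ds$ is positive definite. Sums and exponentials preserve this property. Hence $e^{-\Lambda(x,x')}$ is a continuous positive definite function of $x-x'$. By Bochner's theorem, it is the characteristic function of a probability measure $\vartheta$. If $x,x'$ are i.i.d. given a sigma-algebra $\mathcal G$, then
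$$\mathbb E\,e^{-\Lambda(x,x')}=\int\mathbb E\,\big|\mathbb E[e^{\mathrm i\langle\omega,x\rangle}\mid\mathcal G]\big|^2\,d\vartheta(\omega).$$
By Jensen's inequality, this quantity cannot decrease when $\mathcal G$ is enlarged.

Split at time $k$. Since $\mathcal G_{k+\ell}\subset\mathcal H_k$, this monotonicity and Lemma 4.4 give
$$\mathbb E\,e^{-\Lambda_{k+\ell}}\le\mathbb E\,e^{-2\Lambda_k}+e^{-2\beta n}.$$
Summing over $k$, we obtain
$$\sum_{k=1}^T\mathbb E\big[e^{-\Lambda_k}-e^{-2\Lambda_k}\big]\le\ell+Te^{-2\beta n}.$$
The expression in brackets is nonnegative. It is at least $e^{-\beta n}/4$ when $e^{-\beta n}\le\Lambda_k\le\beta n$, because it is concave in $e^{-\Lambda_k}$ and the bound holds at both endpoints. The claim follows. ∎

We now state the main result.

**Theorem 5.3.** *Let $D\ge2$ and $D^{-1/2}<\lambda<1$. There are $c,C>0$ such that the following holds for all large $n$. For any representation of $\Sigma_n$, any shared-noise abstraction and any initial states, put*
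$$p_k:=\mathbb P\{\|x(k)-\hat y(k)\|<c\sqrt N\}.$$

*(a) If $|\hat X|\le m^N$ with $2\le m\le N^c$, then $p_k\le e^{-c\sqrt N}$ for every $k\ge C\ln m$.*

*(b) If $|\hat X|\le e^{cN^2}$, then $\limsup_{T\to\infty}\frac1T\sum_{k=1}^Tp_k\le e^{-cN}$.*

*(c) Conversely, for some representation there is an abstraction (2.2) with $|\hat X|\le e^{CN^2}$ and*
$$\limsup_{k\to\infty}\mathbb P\{\|x(k)-\hat x(k)\|>e^{-N}\}\le e^{-N}.$$

*Proof.* Since $N/n$ is constant, we can take $c$ so small that $12c^2N\le\gamma^2\beta n$. Split at any time between $1$ and $k$. By conditional independence and Jensen's inequality, both copies are within $c\sqrt N$ of $\hat y(k)$ with probability at least $p_k^2$. By (4.5),
$$p_k^2\le\mathbb P\{\Lambda(x(k),x'(k))<\beta n\}. \tag{5.1}$$

(a) Put $\theta:=m^{-C_1}$. Choose $C_1$ so that $\theta\le\beta$ and $m^N(C_0\theta)^{bn}\le e^{-n}$ for every $m\ge2$. Let $J:=\lceil\log_{3/2}(\beta/\theta)\rceil$. For $k\ge C\ln m$, we can split at time $k-J\ell\ge1$. By Lemma 5.1, the discrepancy then exceeds $\theta n$, except with probability $e^{-n}$.

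Suppose that a round starts with discrepancy at least $s$, where $s\le\beta n$. By Lemma 4.4 and Markov's inequality, it ends with discrepancy below $3s/2$ with probability at most $e^{-s/2}$. Apply this with $s=n\min\{(3/2)^i\theta,\beta\}$ for $0\le i<J$. Then (5.1) gives
$$p_k^2\le e^{-n}+Je^{-\theta n/2}.$$
If $c\le1/(2C_1)$, then $\theta\ge N^{-1/2}$. The claim follows for small $c$ and large $n$.

(b) For small $c$, the hypothesis gives $|\hat X|\le e^{\beta bn^2/2}$. Lemma 5.1 with $\theta=e^{-\beta n}$ then yields $\mathbb P\{\Lambda_k<e^{-\beta n}\}\le e^{-\beta n}$ for large $n$. Lemma 5.2 and (5.1), with the split at time $k$, give
$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^Tp_k^2\le5e^{-\beta n}.$$
Apply the Cauchy–Schwarz inequality and decrease $c$ if necessary.

(c) Let the noise of a source be its next state. Let the noise of a splitter consist of the choice of mixture component, the uniform point, the sign and $\xi$. Write $\epsilon_k:=\|x(k)-\hat x(k)\|$ and $\varepsilon:=\delta\sqrt N/(1-\lambda)$. As in Proposition 4.1,
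$$\epsilon_{k+1}\le\lambda\epsilon_k+\delta\sqrt N, \tag{5.2}$$
unless the segment between the concrete and abstract inputs of some splitter meets the real axis. If $\epsilon_k\le\varepsilon$, this exception requires $|\operatorname{Im}(s_a(k)+z_a(k))|\le2\varepsilon$ for some $a$. For $k\ge1$, that event has probability $O(N\varepsilon)$.

With probability $\eta^{2bn\ell}\ge e^{-C_2N}$, all splitters use their uniform component for $\ell$ consecutive steps. After the first of these steps, every splitter and source has error at most $\delta$. Enlarge this set of subsystems by one relay layer at each further step, and finally by the switches. The error restricted to this growing set satisfies (5.2). After $\ell$ steps, the total error is therefore at most $\varepsilon$, whatever its initial value. Consequently,
$$\mathbb P\{\epsilon_{k+\ell}>\varepsilon\}\le(1-e^{-C_2N})\,\mathbb P\{\epsilon_k>\varepsilon\}+O(N\varepsilon).$$
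Thus $\limsup_k\mathbb P\{\epsilon_k>\varepsilon\}=O(N\varepsilon e^{C_2N})$. Take $\delta=e^{-C_3N}$ with $C_3$ large. Each subsystem then needs $O(\delta^{-2})$ grid points, which completes the proof. ∎

The theorem also limits simulation functions of every form. In the absence of inputs, the stochastic simulation functions used in [LSZ18, Theorem 3.5] satisfy
$$V(x,\hat x)\ge\alpha(\|x-\hat h(\hat x)\|),\qquad \mathbb E[V^+\mid x,\hat x]\le(1-\hat\kappa)V(x,\hat x)+\psi,$$
where $\alpha\in\mathcal K_\infty$, $0<\hat\kappa<1$, and $V^+$ is the value after one step with shared noise.

**Corollary 5.4.** *For large $n$ and any representation of $\Sigma_n$, every such function from an abstraction with at most $e^{cN^2}$ states has $\psi/\hat\kappa\ge\alpha(c\sqrt N)/2$.*

*Proof.* Iteration gives $\limsup_k\mathbb EV(x(k),\hat x(k))\le\psi/\hat\kappa$. This expectation is at least $(1-p_k)\alpha(c\sqrt N)$, and $\liminf_kp_k\le1/2$ by Theorem 5.3(b). ∎

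**Remark 5.5.** Call a gain *admissible* for degree $D$ if, for every diameter bound and every tolerance, there is an $m$ with the following property. Every network of planar subsystems with that gain, degree and diameter bound has a representation and a shared-noise abstraction with at most $m^N$ states whose mean-square error per subsystem stays below the tolerance. By Theorems 3.2 and 5.3, the supremum $\lambda^*(D)$ of admissible gains satisfies
$$\frac{10^{-4}}{\sqrt{2D}\,\ln(4D)}\le\lambda^*(D)\le\frac1{\sqrt D}.$$
We do not know whether the logarithm is needed. By Theorem 3.2(a), the subsystems in Theorem 5.3 cannot be made scalar.

**Remark 5.6.** The lower bound allows the abstraction to read all noises and to use its memory globally. The representation, however, must be one of the individual subsystems, as in Definition 2.3. Representations with correlated noises, or with updates that read states beyond $(x_i,w_i)$, are not covered.

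## 6. Case Study

We specialize the results to $D=2$ and $\lambda=0.9$. Each subsystem of $\Sigma_n$ then reads at most two others and is read by at most two. By the proof of Proposition 4.1, with $V_i=|x_i-x_i'|^2$,
$$\mathcal W_2\big(T_i(\cdot\mid x_i,w_i),T_i(\cdot\mid x_i',w_i')\big)^2-V_i\le-0.19\,V_i+0.81\big(\|w_i-w_i'\|^2-|x_i-x_i'|^2\big).$$
This is the incremental dissipation inequality of [LSZ18], with an optimal coupling in place of the shared noise. Their compositionality condition, with unit weights, reads $0.81(M^{\mathsf T}M-I)\preceq0$ and holds for every $n$.

With aligned signs, the grid MDP has root-mean-square error per subsystem at most $10\delta$, almost surely and for all time. With shared noise, under any representation, the same MDP has an error per subsystem above a fixed constant after $O(\log(1/\delta))$ steps. For each fixed small $\delta$, this happens with probability tending to one as $n\to\infty$.

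Condition (4.1) holds here with $L=103$, so each vertex carries more than $2^{103}$ subsystems. We have not optimized the constants. The example rules out size-independent guarantees, but makes no prediction for networks of moderate size.
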